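# The threshold function of the two-rack model: a short proof and a corrected list of incomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-rack model of Gastón, Pujol and Villanueva, a newcomer downloads $\tau\ge1$ times as much from a helper in its own rack as from a helper in the other rack. Their main theorem expresses the least storage per node in terms of a list $L$ of incomes.

In this paper, their formula is proved by one substitution, for every ordered list of positive numbers. The list that governs the information flow graphs is then determined under their standing assumptions $k\le d=d_c^1+d_c^2+1$, where $d_c^1\le d_c^2$ count the helpers inside each rack. The proof compares no failure orders. The list originally proposed is correct when $\tau=1$ or $k\le d_c^1+1$. In every other case it yields a non-feasible point, and the theorem holds with the list given here instead. The argument also covers any number of racks of arbitrary sizes when $k\le d=n-1$.

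## I. Introduction

A distributed storage system keeps a file on $n$ nodes so that any $k$ of them can recover it, and rebuilds a failed node from $d$ helpers. In [1], Dimakis et al. obtained the tradeoff between storage and repair bandwidth from the mincuts of information flow graphs. In [2], Akhlaghi et al. divided the nodes into a cheap class and an expensive class.

In [3], Gastón, Pujol and Villanueva let the cost of a helper depend on whether it shares a rack with the newcomer. Their main result, [3, Theorem 1], contains two assertions:

1. An explicit formula gives the least $\alpha$ such that $\sum_j\min(L[j]\beta,\alpha)\ge M$.
2. This inequality is the mincut condition of the two-rack model.

The proof printed under that theorem establishes the first assertion. The second rests on the list chosen in [3, Proposition 1], which is also used in [4]. We prove the first assertion for every positive ordered list. The second is **false for the list of [3]** whenever $\tau>1$ and $k>d_c^1+1$. We prove it for a corrected, explicit list, over the whole parameter range (2) assumed in [3].

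In [5], the mincut of a heterogeneous system was expressed as a minimum over failure sequences. The closest explicit evaluations are those of Sohn et al. [6], for racks of equal size and $d=n-1$, and of Wang et al. [7], [8], who allow fewer helpers outside the rack. These works find a worst failure order for each choice of $k$ nodes, and then a worst choice. Here, one inequality makes the first step unnecessary.

Several ingredients come from this literature. Scanning a cut in topological order and the shape of the threshold formula are due to [1]. Linear inequalities are used to describe the mincut condition in [9], among others. For $d=n-1$, our relation (3) is a rewriting of the weights in [6]. That the numbers of uncut and cut cheap arcs form an order-independent multiset is observed in [7], [8, Lemma 1]. What we add is a surplus that also accounts for nodes of the rack that do not help, and a separate cut for each linear inequality. No earlier result is used in the proofs.

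Section II recalls the earlier models. Section III contains the proof for two racks and the counterexample. Section IV treats more racks, Section V makes the comparison with earlier work, and Section VI concludes.

## II. Previous models

### A. Basic model

A file of size $M>0$ is stored on nodes occupying $n$ positions. In an information flow graph [1], each node $v$ is an arc $v_{in}\to v_{out}$ of weight $\alpha$. The source $S$ has infinite arcs to the inner vertices of the $n$ initial nodes.

When a node fails, a *newcomer* takes its position and contacts $d$ of the other current nodes. An arc goes from the outer vertex of each helper to the inner vertex of the newcomer, weighted by the amount sent. After finitely many repairs, a data collector $DC$ receives infinite arcs from the outer vertices of $k$ current nodes.

Let $M^*$ be the least value of $\operatorname{mincut}(S,DC)$ over all such graphs. The parameters are *feasible* if $M^*\ge M$, and the *threshold function* $\alpha^*(\beta)$ is the least feasible $\alpha$. If every helper sends $\beta$ and $k\le d$, then [1] gives

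$$M^*=\sum_{j=0}^{k-1}\min(L[j]\beta,\alpha)\tag{1}$$

with $L[j]=d-k+1+j$.

### B. Static cost model

In [2], $d_c$ helpers from a fixed cheap class send $\tau\beta$ each, and $d_e=d-d_c$ other helpers send $\beta$ each. For $d_c+1<k\le d$, the list obtained there consists of $d-k+1,\dots,d_e-1$ and the numbers $d_e+\tau\ell$ with $0\le\ell\le d_c$. We need it only for a comparison in Section V.

## III. Two-rack model

Rack $z\in\{1,2\}$ has $n_z$ positions. A newcomer in rack $z$ receives $\tau\beta$ from each of any $d_c^z$ nodes of its own rack, and $\beta$ from each of any $d_e^z=d-d_c^z$ nodes of the other. Our $\beta$ is the $\beta_e$ of [3]. As in [3], we assume

$$\tau\ge1,\qquad d_c^1\le d_c^2,\qquad n_z\ge d_c^z+1,\qquad k\le d=d_c^1+d_c^2+1.\tag{2}$$

In [3], the bound on $k$ is imposed just before Proposition 1. The value of $d$ underlies the incomes computed there, and is made explicit in the proof of Theorem 2 and in Section IV. Put

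$$a=d_c^1+1,\qquad b=d_c^2+1,\qquad m=d-k+1=a+b-k,\qquad\theta=\tau-1,$$

so that $d_e^1=b$ and $d_e^2=a$. Write $x^+=\max(x,0)$. Unions count multiplicity.

Given a cut, the *income* of a newcomer is the weight of the arcs that reach its inner vertex from the side of $S$. Suppose that at most $s$ of its cheap helpers and at most $s'$ of its expensive helpers have their outer vertices on the side of $DC$. Then its income, divided by $\beta$, is at least

$$\tau(d_c^z-s)^++(d_e^z-s')^+\ \ge\ (d-s-s')+\sigma(d_c^z-s),\tag{3}$$

where $\sigma(\ell)=\tau\ell^+-\ell$. The inequality only drops the second positive part, so it is an equality if $s'\le d_e^z$.

We call $\sigma(\ell)$ the *surplus* of $\ell$. It equals $\theta\ell$ for $\ell\ge0$ and $|\ell|$ for $\ell<0$. When $s$ and $s'$ count the predecessors of a node, the first term on the right of (3) depends only on its overall rank, and the second only on its rank within its rack. Interleaving the racks differently changes neither collection of values.

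A *split* is a pair of integers $0\le x_z\le n_z$ with $x_1+x_2=k$. Its $k$ *levels* are the numbers $d_c^z-s$, for $z=1,2$ and $0\le s<x_z$. If $k>a$, put

$$E=\max_z\big(\min(n_z,k)-d_c^z-1\big),$$

so that $0\le E\le k-a$, and let $e$ be the largest integer in $[0,E]$ with $e\le\theta(d-k+e)$. Let $W[0]\le\dots\le W[k-1]$ list the multiset

$$\begin{cases}\{\theta\ell: a-k\le\ell<a\},& k\le a,\\[2pt] \{\theta\ell:0\le\ell<a\}\cup\{1,\dots,e\}\cup\{\theta\ell:m+e\le\ell<b\},& k>a.\end{cases}\tag{4}$$

**Proposition 1.** *Assume (2). Some split has $W$ as its ordered list of surpluses, and the ordered list of surpluses of every split is entrywise at least $W$.*

*Proof:* Raising an element of a multiset lowers no entry of its ordered list.

Let $k\le a$. The split $(k,0)$ gives $W$. List the levels of any split rack by rack, each rack in decreasing order. The level in place $t=0,\dots,k-1$ is at least $a-1-t\ge0$, which proves the claim.

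Let $k>a$, and let intervals denote sets of integers. The levels of a split form $[p,a)\cup[q,b)$, where $p=a-x_1$, $q=b-x_2$ and $p+q=m$. If $q<p$, exchanging $p$ and $q$ preserves this multiset, since $p\le a\le b$. Hence the levels form

$$\Lambda(p)=[p,a)\cup[m-p,b)\quad\text{for some }-E\le p\le\min(a,m/2).$$

Each $\Lambda(-t)$ with $0\le t\le E$ occurs: take $x_z=d_c^z+1+t$ in a rack attaining $E$. The remainder fits in the other rack because $k\le d$.

For $p>0$, passing from $\Lambda(0)$ to $\Lambda(p)$ replaces $0,\dots,p-1$ by $m-p,\dots,m-1$, and lowers no surplus. For $1\le t\le E$, passing from $\Lambda(1-t)$ to $\Lambda(-t)$ replaces the surplus $\theta(d-k+t)$ by $t$. As $t/(d-k+t)$ is nondecreasing, this is a strict increase exactly when $t>e$. So $\Lambda(-e)$ has the entrywise least surpluses, and these are (4). ∎

The corrected list and its partial sums are

$$L[j]=m+j+W[j]\quad(0\le j<k),\qquad g(i)=\sum_{j=0}^{i-1}L[j].\tag{5}$$

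**Proposition 2.** *Assume (2). With the list (5),*

$$M^*=\min_{0\le i\le k}\big((k-i)\alpha+g(i)\beta\big)=\sum_{j=0}^{k-1}\min(L[j]\beta,\alpha).$$

*Proof:* The second equality holds because $L$ is increasing. We prove the first.

*Lower bound.* Take a finite cut of any graph, and call a node *captured* if its outer vertex is on the side of $DC$. Scan the nodes in order of arrival. Select each captured node whose position has not yet supplied a selected node, and stop at $k$ nodes. This number is reached, since the nodes read by $DC$ are captured and have distinct positions. The selected nodes define a split.

Let a selected node $v$ have $s$ selected predecessors in its own rack and $s'$ in the other. If $v_{in}$ is on the side of $S$, then $v$ contributes $\alpha$ to the cut. Otherwise $v$ is a newcomer and contributes its income. Its captured helpers occupy distinct positions, each of which has supplied a selected predecessor, so (3) applies.

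Suppose that $i$ selected nodes are of this second kind. Their values $s+s'$ are distinct elements of $\{0,\dots,k-1\}$, so their terms $d-s-s'$ add up to at least $\sum_{j<i}(m+j)$. By Proposition 1, their surpluses add up to at least $\sum_{j<i}W[j]$. No arc is counted twice, so the cut weighs at least $(k-i)\alpha+g(i)\beta$.

*Upper bound.* Fix $i$. In a split giving $W$, mark $i$ levels with surpluses $W[0],\dots,W[i-1]$. Since $k<a+b$, some rack $z'$ has no negative level. Let $z$ be the other rack. We make two adjustments, neither of which increases a marked surplus.

- Slide the marks on negative levels up to $-1,-2,\dots$. Remove the unmarked negative levels by lowering $x_z$, and raise $x_{z'}$ by the same amount. If anything is removed, we still have $x_z\ge d_c^z+1$, hence $x_{z'}\le d_c^{z'}$. So the result is a split with no negative level in rack $z'$.
- In each rack, slide the other marks down to the lowest nonnegative levels.

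The marked levels are now the lowest ones of each rack, and all unmarked levels are nonnegative.

Choose positions according to this split, one for each level. Keep the initial nodes in the $k-i$ unmarked positions. Let each marked position fail once, those of rack $z$ last. Each newcomer takes as many helpers as possible among the kept nodes and the earlier newcomers. Connect $DC$ to the $k$ chosen positions. On its side of the cut, put the outer vertices of these $k$ nodes and the inner vertices of the newcomers.

The kept nodes contribute $(k-i)\alpha$. For a newcomer, let $s$ and $s'$ count the kept nodes and earlier newcomers in its own rack and in the other. Its income is exactly $\beta$ times the left side of (3). The nodes counted by $s'$ correspond to unmarked levels of rack $z$ or to levels of rack $z'$, and these are nonnegative. Thus $s'\le b=d_e^1$ for a newcomer in rack 1, and $s'\le a=d_e^2$ for one in rack 2, so (3) is an equality.

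Over the newcomers, $s+s'$ runs through $k-i,\dots,k-1$, and the argument of $\sigma$ runs through the marked levels. The cut therefore weighs at most $(k-i)\alpha+g(i)\beta$. ∎

**Theorem 1.** *Let $0<L[0]\le\dots\le L[k-1]$ be any list, and put*

$$g(i)=\sum_{j=0}^{i-1}L[j],\qquad f(i)=\frac{M}{L[i](k-i)+g(i)}.$$

*Then $f$ is nonincreasing, and the least $\alpha$ with $\sum_j\min(L[j]\beta,\alpha)\ge M$ is*

$$\alpha^*(\beta)=\begin{cases}\dfrac Mk,&\beta\in[f(0),+\infty),\\[8pt] \dfrac{M-g(i)\beta}{k-i},&\beta\in[f(i),f(i-1)),\quad i=1,\dots,k-1.\end{cases}\tag{6}$$

*There is no such $\alpha$ if $\beta<f(k-1)$. Under (2), formula (6) with the list (5) is the threshold function of the two-rack model.*

*Proof:* For $i\ge1$ we have $M/f(i-1)=L[i-1](k-i)+g(i)$, so $f(i)\le f(i-1)$. Take $\beta$ in the interval of index $i\ge0$, and define $\alpha$ by $(k-i)\alpha+g(i)\beta=M$.

After substituting for $M$, the condition $\beta\ge f(i)$ reads $\alpha\le L[i]\beta$. For $i\ge1$, the condition $\beta<f(i-1)$ reads $\alpha>L[i-1]\beta$. So the sum at $\alpha$ equals $(k-i)\alpha+g(i)\beta=M$, while at any $\alpha'<\alpha$ it is at most $(k-i)\alpha'+g(i)\beta<M$.

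If $\beta<f(k-1)=M/g(k)$, the sum is always at most $g(k)\beta<M$. The last assertion follows from Proposition 2. ∎

**Example III.1.** Take $k=3$, $d_c^1=1$, $d_c^2=2$, $n_1=n_2=3$ and $\tau=2$, as in [3, Example III.2]. Then $m=2$, $e=1$, $W=[0,1,1]$ and $L=[2,4,5]$, so

$$\alpha^*(\beta)=\begin{cases}M/3,&\beta\ge M/6,\\ (M-2\beta)/2,&M/10\le\beta<M/6,\\ M-6\beta,&M/11\le\beta<M/10.\end{cases}$$

The list $[3,3,5]$ used in [3] admits the point $\alpha=M/3$, $\beta=M/9$, at which $M^*=8M/9$.

**Example III.2.** Take $k=3$, $d_c^1=d_c^2=1$, $n_1=n_2=3$ and $\tau=3$, so that $L=[1,3,5]$. Three successive newcomers, each using the earlier ones as far as possible, have incomes $(5,2,2)\beta$, $(5,2,3)\beta$ or $(5,4,1)\beta$. Only the last triple attains $M^*$ at $\alpha=2\beta$, and only the first attains it at $\alpha=5\beta$. Hence no failure sequence is worst for all $\alpha$. This is why the graph in Proposition 2 depends on $i$.

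### A. MSR and MBR points

The minimum storage regenerating (MSR) point is

$$\alpha=\frac Mk,\qquad \beta=f(0)=\frac{M}{k\,\big(m+\theta(a-k)^+\big)}.$$

In [3], the curve is also restricted to $\alpha\le\gamma^1$, where $\gamma^1=\Gamma\beta$ and $\Gamma=d_c^1\tau+d_e^1=d+\theta d_c^1$. This leaves (6) unchanged and only limits its domain. Indeed, $\alpha^*(\beta)\le\gamma^1$ holds exactly when $\alpha=\Gamma\beta$ is feasible, that is, when

$$\beta\ge\frac{M}{\sum_j\min(L[j],\Gamma)}.$$

Equality gives the minimum bandwidth regenerating (MBR) point. Since $W$ contains $\theta d_c^1$, we have $L[k-1]\ge\Gamma$. So $M^*$ increases strictly with $\alpha$ up to $\Gamma\beta$, and $\alpha^*=\gamma^1$ at this point.

### B. Non-feasibility of the original list

Denote the ordered list of [3] by $L'$. It contains $b+\tau\ell$ for $(a-k)^+\le\ell<a$. If $k>a$, it also contains $c$ further copies of $b$ and the numbers $\tau\ell$ for $m+c\le\ell<b$. Here $c$ is $0$ or $\min(n_1,k)-a$, whichever gives the smaller sum.

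**Proposition 3.** *Assume (2). If $\tau=1$ or $k\le a$, then $L'$ is the list (5). Otherwise, the MSR point obtained from $L'$ is not feasible.*

*Proof:* For $k\le a$, both lists have entries $b+\tau(a-k+j)$. For $\tau=1$ and $k>a$, we have $c=e=0$, and both lists are $m,\dots,d$.

In the remaining case, $L'[0]\ge\min(b,\tau m)>m$. Repair one node of rack 1, with any helpers. Let $DC$ read the newcomer, its $a-1$ cheap helpers and $k-a$ of its $b$ expensive helpers. Cut the storage arcs of these $k-1$ helpers and the arcs from the other $m$ helpers. At $\alpha=M/k$ and $\beta=M/(kL'[0])$, this cut weighs $(k-1)\alpha+m\beta<M$. ∎

This point satisfies $\alpha\le\gamma^1$, because $L'[0]\le\Gamma$. Thus neither the side condition nor a particular choice of helpers removes the counterexample.

## IV. General rack model

Consider $r$ racks of sizes $n_1\le\dots\le n_r$ in which every surviving node helps, so that $d_c^z=n_z-1$ and $d_e^z=n-n_z$. Splits $(x_1,\dots,x_r)$ and their levels are defined as before.

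**Proposition 4.** *Let $\tau\ge1$ and $k\le d=n-1$. Let $W$ be the ordered list of surpluses of the split that fills racks $1,2,\dots$ in turn. Then (1) and (6) hold with $L[j]=n-k+j+W[j]$.*

*Proof:* Let $s'$ count nodes in all the other racks. No level is negative, and $s'\le d_e^z$ always holds. So the proof of Proposition 2 applies, with the marked positions failing in any order, provided that $W$ is entrywise least. For this it suffices that the stated split has the most levels below each integer $t\ge0$.

For any split, put $u_z=n_z-x_z$, so that $\sum_z u_z=n-k$. The number of levels below $t$ is $\sum_z\min(n_z,t)-\sum_z\min(u_z,t)$. Suppose that $h$ of the $u_z$ exceed $t$, and let $N$ be the total size of the last $h$ racks. Then

$$\sum_z\min(u_z,t)\ge ht+(n-k-N)^+.$$

In the stated split, the $u_z$ outside the last $h$ racks add up to exactly $(n-k-N)^+$. Its own sum is therefore at most the right side, as required. ∎

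For racks of equal size, this recovers the capacity formula of [6, Theorem 1] with positive cross-rack bandwidth.

## V. Analysis

The optimization is elementary in both treatments. In [3], the mincut is tabulated as a piecewise linear function of $\alpha$, the table is inverted, and its intervals are converted from $M$ to $\beta$. Theorem 1 replaces these three steps by a substitution.

The larger saving is in the mincut. The proofs in [6]–[8] construct a failure order by an algorithm, show that it minimizes a sum of truncated incomes, and then compare selections of nodes under that order. Here the truncation disappears once $i$ is fixed, and (3) bounds all orders at once. Only a comparison of multisets remains. The argument also allows unequal racks and, for two racks, nodes inside the rack that do not help. In the latter case, Example III.2 shows that a single worst sequence need not exist.

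The comparison with the static cost model made in [3] survives in a weaker form. For $k>a$ and $d_c=d_c^1$, the list of Section II-B has the form (5), with surpluses $\theta\ell$ for $0\le\ell<a$ and $k-a$ further zeros. The multiset (4) arises by replacing those zeros with nonnegative numbers. Hence the rack threshold never exceeds the static one. However, both lists begin with $m$, so there is no gain at the MSR point.

## VI. Conclusions

The threshold formula of [3] holds for every positive ordered list. Under (2), it describes the two-rack model when the list is the basic list of [1] plus the ordered surpluses (4). The original list agrees with this one exactly when $\tau=1$ or $k\le d_c^1+1$.

The same proof handles any number of racks when $k\le d=n-1$. For three or more racks with $d<n-1$, we have not determined the list.
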